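# Fair Classification When Every Record May Be Perturbed: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fair learning when an omniscient adversary perturbs each of $m$ protected attributes on its own $\eta$-fraction of the samples. Existing guarantees for adversarial perturbations degrade with the fraction of affected records, which can be $m\eta$. They say nothing once every record may be wrong. We give a framework whose error is $O(\sqrt\eta)$ for any number of attributes, even if the adversary acts again at deployment. Its sample size is logarithmic in $m$. With no assumption on the distribution, it yields multicalibration in polynomial time and near-optimal accuracy on every group. Given an accurate risk score, it also handles all linear-fractional fairness metrics while competing with the best fair classifier of any form. Lower bounds show that $\min\{m\eta,\sqrt\eta\}$ is the optimal rate for each of these fairness guarantees. Randomization is necessary: the optimal multicalibration error of deterministic predictors is $\Theta(\min\{m\eta,\eta^{1/3}\})$.

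## 1 Introduction

Classifiers and risk scores are often required to be fair to many overlapping groups [HKRR18, KNRW18, RY21]. Membership in these groups is seldom recorded reliably. One attribute may be self-reported, another imputed from a name, and a third inferred from an image. Each source can be mostly correct while erring on a different set of people.

Celis, Mehrotra, and Vishnoi [CMV21] introduced the $\eta$-Hamming model, in which an adversary changes the protected attributes of an $\eta$-fraction of the samples. Their classifier loses $2\eta$ in accuracy and violates the fairness constraints by $O(\eta/\lambda)$. Here $\lambda$ is a lower bound on the probabilities that define the fairness metric. Their result extends to several attributes, but $\eta$ must then count every record with at least one error. If $m$ attributes each have error rate $\eta$, the loss becomes $2m\eta$ and the theorem requires $m\eta<\lambda/2$.

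The obstacle is that a fair rule often has to read the attributes. Calibration on every group generally requires this, and so does optimal accuracy under parity constraints. Errors in all the attributes that a rule reads can then accumulate against a single group. We determine how much of this accumulation is unavoidable.

**Our perturbation model.** The adversary has a separate budget of $\eta N$ changes for each attribute in a sample of size $N$. For $m\ge1/\eta$, it can alter every record. Our upper bounds also allow a different perturbation at deployment, chosen after seeing the learned rule. Fairness is always measured on the true groups.

**Our contributions.** The main result (Theorem 4.1) applies to any finite family of bounded linear requirements on groups that could be met if each individual's label distribution were known. It meets all of them from perturbed data, up to $O(\sqrt{\eta L})$, where $L$ is the logarithm of the number of action–label pairs. Writing
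$$\gamma:=\min\{m\eta,\sqrt\eta\},$$
we obtain the following optimal rates.

| Goal | Optimal rate | Results |
|---|---|---|
| Multicalibration, randomized predictors | $\Theta(\gamma)$ | 4.2, 4.5 |
| Multicalibration, deterministic predictors | $\Theta(\min\{m\eta,\eta^{1/3}\})$ | 4.7 |
| Excess error on every group | $\Theta(\gamma)$ | 4.3, 4.5 |
| Violation of linear-fractional constraints at near-optimal accuracy, given the risk score | $\Theta(\gamma/\lambda)$ | 4.4, 4.6 |

Thus errors accumulate linearly up to about $\eta^{-1/2}$ attributes, and further attributes cost nothing.

**Techniques.** A distribution over the requirements defines a small zero-sum game for each individual, between the action and the label. Its payoff matrix averages over groups. The adversary can therefore move the matrix by only $\eta$ in expectation, however many attributes it changes.

Exact optimal strategies can be discontinuous in the matrix. We use strategies that are $T$-optimal and, up to a factor $L$, $O(1/T)$-Lipschitz. Balancing $T$ against $\eta/T$ gives the square root. For calibration, the stationary distribution of a random walk on the possible predictions removes the factor $L$. The deterministic lower bound uses isoperimetry on the cube to find many cheap ways of changing a prediction.

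## 2 Related Work

**Corrupted data.** Fair learning under stochastic attribute noise is studied in [LZMV19, CHKV21]. Konstantinov and Lampert [KL22] give order-optimal bounds under malicious noise. Blum et al. [BOSS24] and Agarwal et al. [ADRS25] show that randomization limits the accuracy lost by imposing fairness on a corrupted distribution. These adversarial guarantees depend on the total fraction of corrupted records. Multigroup robustness [HPS24] depends on the corrupted records within each group, and in our model these can be all of them. Separate contamination of each coordinate is known in robust statistics as cellwise contamination [AVYZ09].

**Proxies for many groups.** The closest work in this direction is by Bharti et al. [BCYS25]. They give each group its own proxy and show that multicalibration on the proxies transfers to the true groups, with an additive loss of at most the proxy error. Their proxies are fixed functions of the features, so the predictor sees the same kind of input in training and at deployment. Theorem 4.5 shows that this linear rate is impossible against an adversary.

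**Multi-group algorithms.** The outer loop of our algorithm is the standard game-theoretic approach to multi-group guarantees [Bla56, GJNPR22, LNPR22, HJZ23]. Entropy-regularized equilibria appear in [MP95], and stationary distributions were used for calibration in [FV98]. Our proof of Theorem 4.4 simulates an arbitrary classifier by a simple one, in the spirit of [TTV09].

Two of our upper bounds can be extracted from known algorithms that read few groups. Boosting for multicalibration [HKRR18] gives the $\eta^{1/3}$ bound, as we show in Section 5.6. Short decision lists [TH22, GKR22] give another route to Corollary 4.3. To our knowledge, the general theorem, the $\sqrt\eta$ rates for multicalibration and linear-fractional metrics, and the three lower bounds are new.

## 3 Model

Let $(X,Y,Z)\sim\mathcal D$, where $X\in\mathcal X$ is a feature vector, $Y$ lies in a finite set $\mathcal Y$, and $Z=(Z^1,\dots,Z^m)$. Each attribute takes at most $p$ values. The family $\mathcal G$ of *groups* consists of the sets $\{z:z^r=\ell\}$ and the whole population.

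A *rule* $h$ maps $(x,z)$ to a distribution on a finite action set $\mathcal A$ with $|\mathcal A|\ge2$. It is *deterministic* if it always returns a point mass. For binary labels, it is a *classifier* if $\mathcal A=\{0,1\}$ and a *predictor* if $\mathcal A\subset[0,1]$.

**Definition 3.1 (Attribute-wise $\eta$-Hamming model).** Let $\eta\in(0,1]$. An adversary who knows $\mathcal D$ and the learning algorithm sees $N$ independent samples $(x_i,y_i,z_i)$. It replaces each $z_i$ by some $\hat z_i$, subject to
$$|\{i:\hat z_i^r\ne z_i^r\}|\le\eta N\quad\text{for every }r\in[m].$$
An *$\eta$-perturbation at deployment* is a random vector $Z'$, jointly distributed with $(X,Y,Z)$, such that $\Pr[Z'^r\ne Z^r]\le\eta$ for every $r$. It may depend on the learned rule $h$. The action $A$ is drawn from $h(X,Z')$ with fresh randomness.

Any finite family of groups can be encoded with one binary attribute per group. For example, an intersection of $k$ attributes has error rate at most $k\eta$. Likewise, if every age is misreported by a year, each group "age at least $t$" is wrong only for people close to age $t$.

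As in [CMV21], a learner *guarantees* a property with confidence $1-\delta$ if, for every admissible distribution and adversary, the property holds with that probability for all sufficiently large $N$.

**Definition 3.2 (Tests).** A *test* is a function $u(x,z,a,y)\in[-1,1]$. A function of $z$ and other arguments has *sensitivity at most $\Lambda$* if there are weights $\omega_r\ge0$ with $\sum_r\omega_r\le\Lambda$ such that replacing $z$ by $z'$ always changes it by at most $\sum_r\omega_r\mathbf 1[z^r\ne z'^r]$. We write
$$u(h;Z'):=\mathbb E\,u(X,Z,A,Y),\qquad u(h):=u(h;Z),$$
$$\hat u(h):=\frac1N\sum_{i}\mathbb E_{a\sim h(x_i,\hat z_i)}\,u(x_i,\hat z_i,a,y_i).$$

A test of the form $\mathbf 1[z\in G]\,c(x,a,y)$ with $|c|\le1$ has sensitivity at most $1$.

Fix a finite family $\mathcal U$ of at least two tests. For a distribution $\mu$ on $\mathcal U$, let $M_\mu(x,z)$ be the $\mathcal A\times\mathcal Y$ matrix with entries $\sum_u\mu_u\,u(x,z,a,y)$. For a matrix $M$, let $\|M\|_\infty$ be its largest absolute entry, and let $\operatorname{val}(M):=\min_\pi\max_y(\pi^\top M)_y$, where $\pi$ ranges over distributions on $\mathcal A$. The *value* of $\mathcal U$ is
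$$V:=\max_\mu\ \mathbb E\operatorname{val}\big(M_\mu(X,Z)\big).$$
Suppose that for each $(x,z)$ and each distribution of the label, some action makes the expectation of every test nonpositive. Then $V\le0$ by the minimax theorem.

**Definition 3.3 (Multicalibration [HKRR18]).** The multicalibration error of a predictor is
$$\mathrm{MC}(h;Z'):=\max_{G\in\mathcal G}\sum_{v\in\mathcal A}\Big|\mathbb E\big[\mathbf 1[Z\in G]\,\mathbf 1[A=v]\,(Y-v)\big]\Big|.$$

**Definition 3.4 (Linear-fractional metrics [CHKV19]).** A metric is given by an attribute $r$ and sets $B\subseteq B'\subseteq\{0,1\}^2$. For a classifier $h$, put
$$q_\ell:=\frac{\Pr[(A,Y)\in B,\ Z^r=\ell]}{\Pr[(A,Y)\in B',\ Z^r=\ell]},\qquad \Omega(h;Z'):=\frac{\min_\ell q_\ell}{\max_\ell q_\ell}.$$
We set $\Omega=0$ when this is undefined, and write $\mathrm{Err}(h;Z'):=\Pr[A\ne Y]$.

Examples include false-positive rate, false-discovery rate, and *statistical rate*, for which $q_\ell=\Pr[A=1\mid Z^r=\ell]$.

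## 4 Theoretical Results

### 4.1 A Framework with Provable Guarantees

The framework takes a tolerance $\Delta\in(0,1]$ and a *response* $\rho$, which maps matrices to distributions on $\mathcal A$. Write $h_\mu(x,z):=\rho(M_\mu(x,z))$.

> **Algorithm 1.** Set $k:=\lceil2\Delta^{-2}\ln(2|\mathcal A||\mathcal Y|)\rceil$ and $R:=\lceil2\Delta^{-2}\ln(2|\mathcal U|/\delta)\rceil$. Let $\mu_1$ be uniform on $\mathcal U$. For $t=1,\dots,R$:
>
> 1. Draw $k$ independent tests from $\mu_t$, and let $\tilde\mu_t$ be their empirical distribution.
> 2. Set $h_t:=h_{\tilde\mu_t}$.
> 3. Set $\mu_{t+1}(u)\propto\mu_t(u)\exp(\Delta\,\hat u(h_t))$.
>
> Output $\bar h:=\frac1R\sum_t h_t$.

**Theorem 4.1 (Main result).** *Let $\mathcal U$ have value $V$, and let its tests have sensitivity at most $\Lambda$, where $\Lambda\ge1$. Put $L:=\ln(|\mathcal A||\mathcal Y|)$. There is a response, independent of $\mathcal D$, with the following property. Given*
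$$N=O\big(\Delta^{-4}L\ln|\mathcal U|+\Delta^{-2}\ln(1/\delta)\big)$$
*or more perturbed samples, with probability at least $1-\delta$ the output of Algorithm 1 satisfies*
$$u(\bar h;Z')\le V+\min\big\{5\sqrt{\Lambda\eta L},\ 6m\eta\big\}+2\Lambda\eta+6\Delta$$
*for every $u\in\mathcal U$ and every $\eta$-perturbation $Z'$. The response is evaluated by solving a convex–concave problem in $|\mathcal A|+|\mathcal Y|$ variables.*

Calibration needs more actions as $\eta$ decreases, so Theorem 4.1 would lose a logarithmic factor. A different response avoids this loss.

**Theorem 4.2 (Multicalibration).** *For every $\mathcal D$ with binary labels, $\mathrm{poly}(1/\eta)\cdot\ln(mp/\delta)$ perturbed samples and $\mathrm{poly}(m,p,1/\eta,\ln(1/\delta))$ arithmetic operations suffice to learn a predictor $h$ such that, with probability at least $1-\delta$,*
$$\mathrm{MC}(h;Z')\le32\gamma\quad\text{for every $\eta$-perturbation }Z'.$$

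**Corollary 4.3 (Accuracy on every group).** *Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d$. From $\mathrm{poly}(d,1/\eta,\ln(mp/\delta))$ perturbed samples, one can learn a classifier such that, with probability at least $1-\delta$,*
$$\Pr[Z\in G,\ A\ne Y]\le\inf_{f\in\mathcal F}\Pr[Z\in G,\ f(X)\ne Y]+O(\gamma)\tag{1}$$
*for every $G\in\mathcal G$ and every $\eta$-perturbation.*

We next consider the constraints of [CMV21]. Fix any collection of linear-fractional metrics and a threshold $\tau\in(0,1]$. Let $f^\star$ be any classifier with $\Omega(f^\star;Z)\ge\tau$ for all these metrics. It may be randomized and may depend arbitrarily on all $m$ attributes. The first assumption below is the one made in [CMV21].

**Assumption 1.** For $f^\star$, every numerator in Definition 3.4 is at least a known $\lambda>0$.

**Assumption 2.** The learner is given numbers $\Lambda_s,\beta\ge0$ and a score $s(x,z)\in[0,1]$ of sensitivity at most $\Lambda_s$ such that $\mathbb E\,|s(X,Z)-\mathbb E[Y\mid X,Z]|\le\beta$.

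If the attributes carry no information about $Y$ beyond that in $X$, one can take $\Lambda_s=0$. Finding $s$ is then a regression problem on the unperturbed pairs $(x_i,y_i)$. Some assumption on the labels is needed to compete with arbitrary classifiers (Remark 5.6).

**Theorem 4.4 (Linear-fractional metrics).** *Suppose Assumptions 1 and 2 hold. Put*
$$\gamma_s:=\min\{m\eta,\sqrt{(1+\Lambda_s)\eta}\},\qquad \xi:=2\beta+6\gamma_s,$$
*and suppose $\gamma_s\le1$. From $O(\gamma_s^{-4}\ln(mp/\delta))$ perturbed samples, one can learn a classifier $h$ such that, with probability at least $1-\delta$,*
$$\mathrm{Err}(h;Z')\le\mathrm{Err}(f^\star;Z)+2\xi\qquad\text{and}\qquad\Omega(h;Z')\ge\tau-12\xi/\lambda$$
*for all the metrics and every $\eta$-perturbation $Z'$.*

### 4.2 Impossibility Results

The first two lower bounds allow randomized rules and correct attributes at deployment.

**Theorem 4.5 (Theorem 4.2 and Corollary 4.3 are optimal).** *Let $m\ge4$. No learner guarantees $\mathrm{MC}(h;Z)<\gamma/128$ with confidence $3/4$. The same holds for the excess error in (1), even when $\mathcal F$ consists of the two constants. Both statements hold with binary attributes and with every group having mass at least $1/4$.*

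**Theorem 4.6 (The fairness guarantee of Theorem 4.4 is optimal).** *Let $m\ge3$ and $\gamma\le\lambda\le1/8$. Impose statistical rate with $\tau=1$ on every attribute. Suppose Assumption 1 holds, and Assumption 2 holds with $\beta=\Lambda_s=0$. No learner guarantees, with confidence $19/20$, both*
$$\mathrm{Err}(h;Z)\le\mathrm{Err}(f^\star;Z)+\frac1{12}\qquad\text{and}\qquad\Omega(h;Z)\ge1-\frac{\gamma}{1000\lambda}\ \text{ for all attributes.}$$

**Theorem 4.7 (Deterministic predictors obey a cube-root law).** *Let $\gamma_3:=\min\{m\eta,\eta^{1/3}\}$. There is an absolute constant $c>0$ such that the following hold.*

1. *With the resources of Theorem 4.2, one can learn a deterministic predictor $g$ that, with probability at least $1-\delta$, has $\mathrm{MC}(g;Z')=O(\gamma_3)$ for every $\eta$-perturbation.*
2. *There is a distribution on which every deterministic predictor $g$ has $\mathrm{MC}(g;Z')>c\gamma_3$ for some $\eta$-perturbation.*
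3. *For some $\delta=\delta(m,\eta)>0$, no learner that outputs deterministic predictors guarantees $\mathrm{MC}(g;Z)\le c\gamma_3$ with confidence $1-\delta$.*

### 4.3 Proof Overview of Theorem 4.1

The analysis uses only two properties of the response.

**Definition 4.8 (Stable response).** A response $\rho$ is *$(\theta,\kappa)$-stable* for $\mathcal U$ if:

- **(S1)** For every $\mu$, we have $\mathbb E\max_y\big(h_\mu(X,Z)^\top M_\mu(X,Z)\big)_y\le\theta$.
- **(S2)** For all matrices $M,M'$ of the form $M_\mu(x,z)$, we have $\|\rho(M)-\rho(M')\|_1\le\kappa\|M-M'\|_\infty$.

Step 1 uses (S2) to show that perturbations move each rule $h_t$ by at most $\kappa\Lambda\eta$. The adversary sees the whole sample, so we also need uniform convergence. Sampling $k$ tests per round provides it by confining the rules to a small finite class.

Step 2 combines (S1) with the regret bound for exponential weights. Averaging rules does not increase their movement under perturbations, so nothing compounds across rounds. Step 3 constructs a $(V+TL,\,2/T)$-stable response for every $T>0$.

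## 5 Proofs

### 5.1 Proof of Theorem 4.1

Fix a $(\theta,\kappa)$-stable response. Let $\mathcal H$ be the set of rules $h_{\tilde\mu}$, where $\tilde\mu$ is the empirical distribution of a $k$-tuple of tests. Then $|\mathcal H|\le|\mathcal U|^k$. Put
$$\sigma:=\min\{\kappa\Lambda\eta,\ 2m\eta\}.$$

#### Step 1: Properties of $\mathcal H$

**Lemma 5.1.**

*(a) Let $h\in\operatorname{conv}\mathcal H$. Under any joint distribution with $\Pr[Z'^r\ne Z^r]\le\eta$ for all $r$,*
$$\mathbb E\|h(X,Z)-h(X,Z')\|_1\le\sigma.$$

*(b) Let $\tilde\mu$ be the empirical distribution of $k$ independent draws from $\mu$. Then $\sum_u\mu_u\,u(h_{\tilde\mu})\le\theta+\zeta$, for a random variable $\zeta\in[0,2]$ with mean at most $\Delta$.*

*(c) Let $\mathcal W$ be a finite family of tests of sensitivity at most $\Lambda'$, and let $N\ge2\Delta^{-2}\ln(4|\mathcal W||\mathcal U|^k/\delta)$. With probability at least $1-\delta/2$, whatever the adversary does,*
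$$|\hat w(h)-w(h)|\le\sigma+\Lambda'\eta+\Delta\quad\text{for all }w\in\mathcal W,\ h\in\operatorname{conv}\mathcal H.$$

*Proof.* (a) Let $\omega_{u,r}$ be the sensitivity weights of $u$. For every $\mu$,
$$\|M_\mu(x,z)-M_\mu(x,z')\|_\infty\le\sum_u\mu_u\sum_r\omega_{u,r}\mathbf 1[z^r\ne z'^r].$$
The right side has expectation at most $\Lambda\eta$. Property (S2) and convexity give the bound $\kappa\Lambda\eta$. The bound $2m\eta$ follows from $\Pr[Z\ne Z']\le m\eta$.

(b) Put $\zeta:=\mathbb E_{X,Z}\|M_\mu(X,Z)-M_{\tilde\mu}(X,Z)\|_\infty$. By (S1) applied to $\tilde\mu$,
$$\sum_u\mu_u\,u(h_{\tilde\mu})=\mathbb E\,(h_{\tilde\mu}^\top M_\mu)_Y\le\mathbb E\,(h_{\tilde\mu}^\top M_{\tilde\mu})_Y+\zeta\le\theta+\zeta.$$
For fixed $(x,z)$, each entry of $M_{\tilde\mu}-M_\mu$ is centered and sub-Gaussian with variance proxy $1/k$. Hence $\mathbb E\zeta\le\sqrt{2\ln(2|\mathcal A||\mathcal Y|)/k}\le\Delta$.

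(c) By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$, the average on the unperturbed sample is within $\Delta$ of $w(h)$ for all $w\in\mathcal W$ and $h\in\mathcal H$. Linearity extends this to $\operatorname{conv}\mathcal H$. Replacing $z_i$ by $\hat z_i$ inside $h$ changes the average by at most $\sigma$, by (a) applied to the empirical distribution. Replacing it inside $w$ changes the average by at most $\Lambda'\eta$. ∎

#### Step 2: Analysis of Algorithm 1

**Lemma 5.2.** *If $N\ge2\Delta^{-2}\ln(4|\mathcal U|^{k+1}/\delta)$, then with probability at least $1-\delta$,*
$$u(\bar h;Z')\le\theta+3\sigma+2\Lambda\eta+5\Delta$$
*for all $u\in\mathcal U$ and all $\eta$-perturbations $Z'$.*

*Proof.* Let $\zeta_t$ be the variable from Lemma 5.1(b) in round $t$. Given the data and the earlier rounds, its mean is at most $\Delta$. By the Azuma–Hoeffding inequality, $\frac1R\sum_t\zeta_t\le2\Delta$ except with probability $\exp(-R\Delta^2/2)\le\delta/2$. Assume this event and the event of Lemma 5.1(c) for $\mathcal W=\mathcal U$. Put $e:=\sigma+\Lambda\eta+\Delta$.

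For gains in $[-1,1]$, exponential weights with rate $\Delta$ has average regret at most $\ln|\mathcal U|/(\Delta R)+\Delta/2\le\Delta$ [CL06, Theorem 2.2]. Thus, for each $u$,
$$\begin{aligned}u(\bar h)&\le\frac1R\sum_t\hat u(h_t)+e\\&\le\frac1R\sum_t\sum_{w\in\mathcal U}\mu_t(w)\,\hat w(h_t)+\Delta+e\\&\le\frac1R\sum_t\sum_{w\in\mathcal U}\mu_t(w)\,w(h_t)+\Delta+2e\ \le\ \theta+3\Delta+2e.\end{aligned}$$
Finally, $u(\bar h;Z')\le u(\bar h)+\sigma$ by Lemma 5.1(a). ∎

#### Step 3: A Stable Response for Every Family of Tests

Let $H$ denote entropy. For $T>0$ and distributions $\pi$ on $\mathcal A$ and $q$ on $\mathcal Y$, put
$$F_M(\pi,q):=\pi^\top Mq-TH(\pi)+TH(q).$$
This function is strictly convex in $\pi$ and strictly concave in $q$, so it has a unique saddle point $(\pi,q)$. Define $\rho_T(M):=\pi$.

**Lemma 5.3.** *The response $\rho_T$ is $(V+TL,\,2/T)$-stable.*

*Proof.* Let $\pi^\circ$ attain $\operatorname{val}(M)$, and let $e_y$ be the point mass at $y$. Then
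$$(\pi^\top M)_y-TH(\pi)=F_M(\pi,e_y)\le F_M(\pi,q)\le F_M(\pi^\circ,q)\le\operatorname{val}(M)+T\ln|\mathcal Y|.$$
Since $H(\pi)\le\ln|\mathcal A|$, this gives (S1).

The saddle point satisfies $\pi\propto\exp(-Mq/T)$ and $q\propto\exp(M^\top\pi/T)$. Let $(\pi',q')$ be the saddle point for $M'$. Put $a:=\pi-\pi'$, $b:=q-q'$, and $E:=M-M'$. The entries of $a$ and of $b$ sum to zero, so
$$T\langle a,\ln\pi-\ln\pi'\rangle=-a^\top Mb-a^\top Eq',\qquad T\langle b,\ln q-\ln q'\rangle=a^\top Mb+\pi'^\top Eb.$$
By Pinsker's inequality, the two inner products are at least $\|a\|_1^2$ and $\|b\|_1^2$. Adding the identities cancels $a^\top Mb$ and gives
$$T(\|a\|_1^2+\|b\|_1^2)\le\|E\|_\infty(\|a\|_1+\|b\|_1).$$
Hence $\|a\|_1+\|b\|_1\le2\|E\|_\infty/T$, which proves (S2). ∎

*Proof of Theorem 4.1.* Apply Lemma 5.2 to $\rho_T$. The choice $T=\sqrt{6\Lambda\eta/L}$ gives $TL+3\sigma\le2\sqrt{6\Lambda\eta L}\le5\sqrt{\Lambda\eta L}$. The choice $T=\Delta/L$ gives $TL+3\sigma\le\Delta+6m\eta$. Use the better of the two. ∎

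### 5.2 Proofs of Theorem 4.2 and Corollary 4.3

Let $\mathcal A:=\{0,1/K,\dots,1\}$. For $G\in\mathcal G$ and $\psi:\mathcal A\to\{-1,1\}$, use the test
$$u_{G,\psi}(x,z,v,y):=\mathbf 1[z\in G]\,\psi(v)\,(y-v).\tag{2}$$
These tests have sensitivity at most $1$, and $\mathrm{MC}(h;Z')=\max_{G,\psi}u_{G,\psi}(h;Z')$.

Every matrix $M_\mu(x,z)$ has the form $M(i/K,y)=\phi_i\,(y-i/K)$, where $\phi_i=M(i/K,1)-M(i/K,0)\in[-1,1]$. Let $\rho(M)$ be the probability vector $\pi$ determined by
$$\pi_{i+1}(1-\phi_{i+1}/2)=\pi_i(1+\phi_i/2),\qquad 0\le i<K.\tag{3}$$
This is the stationary distribution of a walk on $\mathcal A$ that moves up at rate $1+\phi_i/2$ and down at rate $1-\phi_i/2$.

**Lemma 5.4.** *This response is $(1/K,\,4K)$-stable.*

*Proof.* Put $J_i:=\pi_i(1-\phi_i/2)$ for $0\le i\le K$, and $J_{K+1}:=\pi_K(1+\phi_K/2)$. By (3),
$$J_{i+1}-J_i=\pi_i\phi_i\quad\text{and}\quad J_{i+1}+J_i=2\pi_i\qquad(0\le i\le K).$$
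Summing the second identity gives $\sum_{i=1}^KJ_i\le1$. For $y\in\{0,1\}$, summation by parts gives
$$\sum_{i=0}^K\pi_i\phi_i\Big(y-\frac iK\Big)=J_{K+1}(y-1)-J_0\,y+\frac1K\sum_{i=1}^KJ_i\le\frac1K.$$
This proves (S1).

Next, $\pi_i\propto e^{\Phi_i}$, where
$$\Phi_i:=\sum_{j<i}\big[\ln(1+\phi_j/2)-\ln(1-\phi_{j+1}/2)\big].$$
Each logarithm is $1$-Lipschitz on $[-1,1]$. Hence
$$\|\Phi-\Phi'\|_\infty\le2K\|\phi-\phi'\|_\infty\le4K\|M-M'\|_\infty.$$
The derivative of $\Phi\mapsto\pi$ in a direction $d$ has $\ell_1$-norm $\sum_i\pi_i|d_i-\langle\pi,d\rangle|$. This is at most the standard deviation of $d$ under $\pi$, and hence at most $\|d\|_\infty$. Property (S2) follows. ∎

*Proof of Theorem 4.2.* Take $K:=\lceil1/\gamma\rceil$ and $\Delta:=1/K$. Lemmas 5.2 and 5.4 give
$$\mathrm{MC}(\bar h;Z')\le6/K+\min\{12K\eta,\,6m\eta\}+2\eta\le32\gamma.$$
The sample bound follows from $\ln|\mathcal U|=O(K+\ln(mp))$.

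For the running time, note that $\mu_t(G,\psi)\propto\prod_v\exp(\Delta\,\psi(v)\,c_{G,v})$. Here $c_{G,v}$ is the empirical mean of $\mathbf 1[\hat z\in G]\mathbf 1[A=v](y-v)$, summed over earlier rounds. To sample from $\mu_t$, choose $G$ with probability proportional to $\prod_v\cosh(\Delta c_{G,v})$, and then choose the signs $\psi(v)$ independently. Only the $|\mathcal G|(K+1)$ numbers $c_{G,v}$ need to be maintained. ∎

*Proof of Corollary 4.3.* Choose one $f\in\mathcal F$ for each labeling of the features in the first half of the sample. The adversary cannot affect this set $\mathcal F_0$. Sauer's lemma gives $|\mathcal F_0|\le(N+1)^d$. By the $\varepsilon$-net theorem [HW87] applied to symmetric differences, with probability at least $1-\delta/2$, every $f\in\mathcal F$ disagrees with its representative on mass at most $\gamma$.

On the second half, each attribute has perturbation rate at most $2\eta$. Apply Theorem 4.1 there, with $\Delta=\gamma$ and confidence $1-\delta/2$, to the tests
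$$\mathbf 1[z\in G]\big(\mathbf 1[a\ne y]-\mathbf 1[f(x)\ne y]\big),\qquad G\in\mathcal G,\ f\in\mathcal F_0.$$
Predicting the more likely label makes the expectation of each test nonpositive, so $V\le0$. ∎

### 5.3 Proof of Theorem 4.4

For $G\in\mathcal G$ and $B\subseteq\{0,1\}^2$, let $w_{G,B}:=\mathbf 1[z\in G]\,\mathbf 1[(a,y)\in B]$. Call this family $\mathcal W$. The error, and each numerator and denominator in Definition 3.4, is the expectation of a member of $\mathcal W$.

**Step 1: A known class contains an approximation to $f^\star$.** For $w\in\mathcal W$, define
$$w^s(x,z,a):=s(x,z)\,w(x,z,a,1)+(1-s(x,z))\,w(x,z,a,0).$$
This function lies in $[0,1]$ and has sensitivity at most $1+\Lambda_s$. Assumption 2 gives $|w^s(h)-w(h)|\le\beta$ for every classifier $h$.

Let $\mathcal U$ consist of the tests $\pm(w^s-w^s(f^\star))$. They ignore $y$, so we regard their matrices as having one column. For every $\mu$,
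$$\mathbb E\operatorname{val}(M_\mu)\le\mathbb E\big[f^\star(X,Z)^\top M_\mu(X,Z)\big]=0.$$
Thus $V\le0$. Use the response $\rho_T$ with $T=\Delta=\gamma_s$, so that $\sigma\le2\gamma_s$.

With one column, $\rho_T(M)_a\propto e^{-M_a/T}$. This is unchanged when a constant is added to $M$. Therefore the class $\mathcal H$ does not depend on the unknown numbers $w^s(f^\star)$, and the learner can construct it.

By Lemmas 5.1(b) and 5.3, for every $\mu$ some $h\in\mathcal H$ satisfies $\sum_u\mu_u\,u(h)\le T\ln2+\Delta\le2\gamma_s$. The minimax theorem gives one $h^\circ\in\operatorname{conv}\mathcal H$ with $u(h^\circ)\le2\gamma_s$ for all $u\in\mathcal U$. Hence
$$|w(h^\circ)-w(f^\star)|\le2\beta+2\gamma_s\quad\text{for all }w\in\mathcal W.$$

**Step 2: Estimates from perturbed data.** Apply Lemma 5.1(c) with $\Lambda'=1$. Its error is at most $4\gamma_s$, and deployment adds at most $2\gamma_s$ by Lemma 5.1(a). So, with probability at least $1-\delta$,
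$$|\hat w(h^\circ)-w(f^\star)|\le\xi\quad\text{and}\quad|\hat w(h)-w(h;Z')|\le\xi\tag{4}$$
for all $w\in\mathcal W$, $h\in\operatorname{conv}\mathcal H$, and $\eta$-perturbations $Z'$.

**Step 3: Optimization.** We now use the error-tolerant program of [CMV21] on this class. Minimize the empirical error over $\operatorname{conv}\mathcal H$, requiring every empirical numerator to be at least $\lambda-\xi$ and every empirical metric to be at least $\tau-4\xi/\lambda$. If $\xi\ge\lambda/12$, the fairness claim is vacuous and we omit these constraints.

Suppose the numerators and denominators of a metric are at least $\lambda'\ge2\xi$, and each changes by at most $\xi$. Each ratio $q_\ell/q_{\ell'}$ is then multiplied by at least
$$\Big(\frac{1-\xi/\lambda'}{1+\xi/\lambda'}\Big)^2\ge1-\frac{4\xi}{\lambda'},$$
so the metric falls by at most $4\xi/\lambda'$.

By (4), $h^\circ$ is feasible. The optimum $h$ therefore has $\mathrm{Err}(h;Z')\le\mathrm{Err}(f^\star;Z)+2\xi$. When $\xi<\lambda/12$, the same observation with $\lambda'=\lambda/2$ gives $\Omega(h;Z')\ge\tau-4\xi/\lambda-8\xi/\lambda$. ∎

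### 5.4 Proof of Theorem 4.5

We use the method of induced distributions [KL93]. Call two distributions *close* if they have a coupling that preserves $(X,Y)$ and changes each attribute with probability at most $\eta/2$. Whenever a construction uses fewer than $m$ attributes, the remaining ones are copies of one it uses.

**Lemma 5.5 (The adversary can hide the distribution).** *If $\mathcal D'$ is close to $\mathcal D_0$, an adversary can turn $N$ samples from $\mathcal D'$ into a sample whose law is within total variation distance $me^{-N\eta^2/2}$ of $\mathcal D_0^N$.*

*Proof.* Apply the coupling independently to each sample, and change nothing if some budget would be exceeded. Hoeffding's inequality and a union bound control the probability of that event. ∎

*Proof of Theorem 4.5.* Let $n:=\min\{\lfloor m/4\rfloor,\lfloor\eta^{-1/2}\rfloor\}$, so that $n\eta\ge\gamma/8$ and $n^2\eta\le1$. Let $X$ be constant. Use binary attributes $R_{b,i}$ and $C_{b,j}$ for $b\in\{0,1\}$ and $i,j\in[n]$. We describe a profile by listing its attributes that equal $1$.

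Under $\mathcal D_0$, the label $Y$ is uniform. With probability $1/2$, the profile consists of all $R_{Y,i}$ and all $C_{Y,j}$. Otherwise it is $\{R_{Y,i},C_{Y,j}\}$ for uniform $(i,j)$. Each such cell has mass $1/(4n^2)\ge\eta/4$.

Let $z_{ij}:=\{R_{0,i},C_{1,j}\}$. Define $2n$ alternatives by moving mass without changing labels:

- $\mathcal D_i$ moves mass $\eta/4$ from $\{R_{0,i},C_{0,j}\}$ to $z_{ij}$, for every $j$.
- $\mathcal D^j$ moves mass $\eta/4$ from $\{R_{1,i},C_{1,j}\}$ to $z_{ij}$, for every $i$.

Each alternative changes any one attribute on mass at most $\eta/4$, so it is close to $\mathcal D_0$. Every group has mass at least $1/4$.

Fix a rule, and let $a_{ij}\in[0,1]$ be its mean action at $z_{ij}$. Under $\mathcal D_i$, everyone in the group $R_{0,i}=1$ has label $0$. Both the calibration error and the excess classification error on this group are therefore at least $\frac\eta4\sum_ja_{ij}$. Under $\mathcal D^j$, everyone in the group $C_{1,j}=1$ has label $1$, and both quantities are at least $\frac\eta4\sum_i(1-a_{ij})$.

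The $2n$ sums $\sum_ja_{ij}$ and $\sum_i(1-a_{ij})$ lie in $[0,n]$ and have average $n/2$. At least a third of them are therefore at least $n/4$. So every rule has error at least $n\eta/16\ge\gamma/128$ on at least a third of the alternatives.

Average over the learner's output on $\mathcal D_0^N$ and apply Lemma 5.5. On some alternative, the learner fails with probability at least $1/3-o(1)$ as $N\to\infty$. ∎

**Remark 5.6.** Let $m\ge4/\eta$ be even, and let exactly one uniformly random attribute equal $1$. Let the label be the parity of its index in one distribution, and the opposite parity in another. Swapping indices $2i-1$ and $2i$ shows that these distributions are close. Each has a perfect classifier, but the errors of any one classifier on the two sum to $1$. Thus one cannot compete with arbitrary classifiers without restricting the labels, even with no fairness constraints.

### 5.5 Proof of Theorem 4.6

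Let $n$ be the largest even integer at most $\min\{m-1,\eta^{-1/2}\}$. Since $\eta\le\gamma\le1/8$, we have
$$n\ge2,\qquad \gamma/2\le n\eta\le\gamma,\qquad n\gamma\le1.$$
Let $p:=\lfloor1/(2\lambda)\rfloor\ge4$ and $\omega:=1/p\in[2\lambda,3\lambda]$. Put $\nu:=\gamma/(1000\lambda)$.

**The distribution $\mathcal D_0$.** A layer index $I$ equals $0$ with probability $\omega$ and is otherwise uniform on $[n]$. The probability that $Y=1$ is $1/2$ in layer $0$, $3/4$ in the odd layers, and $1/4$ in the even layers $2,\dots,n$. Set $X=Y$, so that $s(x,z)=x$ is an exact score. The attributes are $\mathbf 1[I\in\{0,i\}]$ for $i\in[n]$, together with an independent uniform $W\in[p]$. Every group has mass at least $\omega$.

Let $f^\star$ predict $Y$, except that in layers $1,\dots,n$ it flips the majority label with probability $1/3$. It accepts half of every layer and has error $(1-\omega)/4$. It is exactly fair and satisfies Assumption 1.

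**Step 1: A good classifier distinguishes odd and even layers.** Suppose $h$ meets both guarantees on $\mathcal D_0$. Let $r_i$ be its acceptance rate in layer $i$, and $r$ its overall rate. Let $b:=(1-\omega)/n$ be the mass of a layer $i\ge1$. Every group's rate is within $\nu$ of $r$, so
$$|\omega(r_0-r)+b(r_i-r)|\le\nu(\omega+b).$$
Hence, for $i,j\in[n]$,
$$|r_i-r_j|\le2\nu(1+\omega/b)\le2\nu(1+4\lambda n)\le1/100.\tag{5}$$

For $i\in[n]$ and $k\in[p]$, let $h_{y,i,k}$ be the acceptance probability at $(Y,I,W)=(y,i,k)$. Put
$$a_{ik}:=\tfrac12(h_{1,i,k}+h_{0,i,k}),\qquad d_{ik}:=h_{1,i,k}-h_{0,i,k},\qquad\Gamma_k:=\frac2n\sum_{i\text{ odd}}(a_{i+1,k}-a_{ik}).$$
In a cell $(i,k)$ with $i$ odd, the acceptance rate is $a_{ik}+d_{ik}/4$ and the error is $3/4-a_{ik}/2-d_{ik}/2$. For $i$ even, they are $a_{ik}-d_{ik}/4$ and $1/4+a_{ik}/2-d_{ik}/2$.

Let $\Gamma$ and $d$ be the averages of $\Gamma_k$ and $d_{ik}$. The mean rate in odd layers minus that in even layers is $d/2-\Gamma$, which is at most $1/100$ by (5). The error conditional on $I\ne0$ is therefore
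$$\frac12+\frac\Gamma4-\frac d2\ \ge\ \frac12-\frac{3\Gamma}4-\frac1{100}.$$
The accuracy guarantee bounds this error by $\frac14+\frac1{12(1-\omega)}\le\frac14+\frac19$. Hence $\Gamma\ge1/6$. Since each $\Gamma_k\le1$, at least a $1/11$ fraction of the values $k$ have $\Gamma_k\ge1/12$.

**Step 2: The errors accumulate on one group.** Define $\mathcal D_k$ by moving mass $\eta/4$ from $(y,i,k)$ to $(y,i+1,k)$, for each odd $i$ and each $y$. The available mass is at least $b\omega/4\ge3\lambda/(8n)\ge\eta/4$.

Each attribute changes on mass at most $\eta/2$, so $\mathcal D_k$ is close to $\mathcal D_0$. The score remains exact. All groups still have mass at least $\omega$, so the classifier that accepts with probability $1/2$ is fair and satisfies Assumption 1. The learner must therefore meet the fairness guarantee on $\mathcal D_k$.

If $\Gamma_k\ge1/12$, passing to $\mathcal D_k$ raises the acceptance rate of the group $W=k$ by
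$$\frac{n\eta\,\Gamma_k}{4\omega}\ge\frac{\gamma}{288\lambda}>2\nu.$$
The rates of the other groups of $W$ are unchanged. Two of these rates now differ by more than $\nu$, so $\Omega<1-\nu$.

Suppose the learner succeeds on $\mathcal D_0$ with probability at least $19/20$. By Lemma 5.5, it fails on some $\mathcal D_k$ with probability at least $\frac{19}{20}\cdot\frac1{11}-o(1)$. This exceeds $\frac1{20}$ for large $N$. ∎

### 5.6 Proof of Theorem 4.7

**Part 1.** We use the boosting procedure of [HKRR18]. Take $K:=\lceil1/\gamma_3\rceil$ and the tests (2). Start with $g\equiv0$. While some test has $\hat u_{G,\psi}(g)>1/K$, replace $g$ by $g+\mathbf 1_G\,\psi(g)/K$, clipped to $[0,1]$.

Each update lowers the empirical squared error by more than $1/K^2$. There are thus at most $K^2$ updates, and the output reads at most $k_0:=\min\{K^2,m\}$ attributes. A violated test is found by checking each group and choosing each sign $\psi(v)$ separately.

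There are at most $(|\mathcal U|+1)^{K^2}$ possible outputs. By Hoeffding's inequality, the stated sample size makes all their test averages on the unperturbed sample accurate to $1/K$. Perturbations change a test by at most $2(k_0+1)\eta$ in training and $2k_0\eta$ at deployment. Therefore
$$\mathrm{MC}(g;Z')\le2/K+(4k_0+2)\eta=O(\gamma_3).$$

For the lower bounds we use the following consequence of Talagrand's isoperimetric inequality [Tal93]. There is an absolute $c_0>0$ such that, for every $Q\subseteq\{-1,1\}^n$ of uniform measure $a$, the vertices outside $Q$ that have a neighbor in $Q$ have measure at least $c_0\,a(1-a)/\sqrt n$.

Let $Z$ be uniform on $\{-1,1\}^n$, and put $S:=\sum_rZ^r$.

**Lemma 5.7.** *Suppose $f:\{-1,1\}^n\to\{0,1\}$ satisfies $\mathbb E[fS]\ge\sqrt n/8$. Then the edges on which $f$ changes admit nonnegative weights $t_e$ such that:*

- *the total weight at each vertex is at most $2^{-n}/4$;*
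- *the total weight in each direction is at most $\eta/4$; and*
- *$F:=\sum_et_e\ge c_1\min\{n\eta,n^{-1/2}\}$, for an absolute $c_1>0$.*

*Proof.* Maximize $F$ subject to the first two conditions. We may assume $F\le n\eta/1024$. Let $B$ be the set of directions at capacity and $C$ the set of vertices at capacity. Then
$$|B|\le4F/\eta\le n/256\qquad\text{and}\qquad\Pr[Z\in C]\le8F.$$
By maximality, every edge on which $f$ changes and whose direction is outside $B$ has an endpoint in $C$.

Since $\mathbb E[f\sum_{r\in B}Z^r]\le\sqrt{|B|}\le\sqrt n/16$, we have $\mathbb E[f\sum_{r\notin B}Z^r]\ge\sqrt n/16$. Let $\bar f$ be the conditional mean of $f$ given the coordinates in $B$. Replacing $f$ by $f-\bar f$ does not change the last expectation. The Cauchy–Schwarz inequality then gives
$$\mathbb E[\bar f(1-\bar f)]=\mathbb E(f-\bar f)^2\ge1/256.$$

Fix the coordinates in $B$. In the resulting subcube, let $b$ be the measure of $C$ and $a$ the measure of $Q:=\{f=1\}\setminus C$. Every vertex outside $Q$ with a neighbor in $Q$ belongs to $C$. Also $|a-\bar f|\le b$. Hence
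$$b\ge\frac{c_0\,a(1-a)}{\sqrt n}\ge\frac{c_0\big(\bar f(1-\bar f)-b\big)}{\sqrt n}.$$
Averaging over subcubes gives $8F\,(1+\sqrt n/c_0)\ge1/256$. ∎

**Part 2.** Let $n:=\min\{m,\lfloor\eta^{-2/3}\rfloor\}$, so that $\gamma_3/2\le n\eta\le n^{-1/2}$. Let $X$ be constant and
$$\Pr[Y=1\mid Z]=\tfrac12+\tfrac14\operatorname{sign}(S).$$
Since $\mathbb ES^2=n$ and $\mathbb ES^4\le3n^2$, Hölder's inequality gives $\mathbb E|S|\ge\sqrt{n/3}$. Thus $\mathbb E[YS]=\mathbb E|S|/4\ge\sqrt n/7$.

Put $\alpha:=\min\{1/112,\,c_1/3\}\,n\eta$, and choose $c$ so that $c\gamma_3\le\alpha$. If $\mathrm{MC}(g;Z)>\alpha$, there is nothing to prove. Otherwise $|\mathbb E[(Y-g)Z^r]|\le2\alpha$ for every $r$, and so
$$\mathbb E[gS]\ge\sqrt n/7-2\alpha n\ge\sqrt n/8.$$
Because $g=\int_0^1\mathbf 1[g>t]\,dt$, some threshold function $f:=\mathbf 1[g>t]$ satisfies the hypothesis of Lemma 5.7. The resulting weights have $F\ge3\alpha$.

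Define $Z'$ as follows. For each edge $e=\{z,z'\}$ with $f(z)=1$ and $f(z')=0$:

- mass $t_e$ of the individuals with $(Z,Y)=(z,1)$ reports $z'$;
- mass $t_e$ of the individuals with $(Z,Y)=(z',0)$ reports $z$.

This is possible because each pair $(z,y)$ has mass at least $2^{-n}/4$. Each attribute changes with probability at most $\eta/2$. The vector $Z'$ is still uniform, while $\mathbb E[Yf(Z')]=\mathbb E[Yf(Z)]-F$.

Since $f$ is a function of $g$, calibration on the whole population gives $|\mathbb E[(Y-g(Z))f(Z)]|\le\alpha$. For the same reason,
$$\mathrm{MC}(g;Z')\ge\big|\mathbb E[(Y-g(Z'))f(Z')]\big|\ge F-\alpha>\alpha.\tag{6}$$

**Part 3.** Fix one choice of weights for each $f$ in Lemma 5.7, and let $\mathcal D_f$ be the resulting law of $(X,Y,Z')$. There are at most $2^{2^n}$ such distributions, all close to the distribution $\mathcal D$ of Part 2. Inequality (6) concerns only the whole population. It therefore shows that every $g$ with error at most $\alpha$ on $\mathcal D$ has error above $\alpha$ on some $\mathcal D_f$, with correct attributes at deployment.

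By Lemma 5.5, a learner that succeeds on $\mathcal D$ with probability at least $1/2$ fails on some $\mathcal D_f$ with probability at least $2^{-2^n-1}-o(1)$. Take $\delta:=2^{-2^n-2}$. ∎

## 6 Limitations and Conclusion

Fairness for many groups does not require any record to be entirely correct. It is enough that each group is recorded correctly for most people. The worst-case cost of these errors is $\Theta(\sqrt\eta)$, and for deterministic multicalibration it is $\Theta(\eta^{1/3})$.

The learner needs an upper bound on $\eta$, and the adversary must not see the coins used for an individual decision. Our calibration and accuracy errors are weighted by group mass, so they are informative only for groups of mass well above $\gamma$. Theorem 4.4 needs a good risk score, and we do not claim that its program can be solved efficiently. Its matching lower bound concerns the fairness violation for statistical rate with $\tau=1$. We do not know whether the factor $\sqrt L$ in Theorem 4.1 is necessary for large action sets. The methods have not been evaluated empirically.
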